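\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\setcitestyle{aysep={}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tJ}{\widetilde{J}}
\newcommand{\tV}{\widetilde{V}}

\title{End-of-Life Inventory Management Problem:\\ Short Proofs of Structural Results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A manufacturer faces non-homogeneous Poisson demand for spare parts and may scrap its stock and switch to an outside source. Ozyoruk, Erkip and Ararat showed that postponing the switch does not lower the final order-up-to level, provided that the data satisfy monotonicity, smoothness and sign assumptions and the holding cost obeys an explicit upper bound. We prove this in a few lines from the marginal cost of one unit and an elementary Poisson inequality. The proof uses no second differences, convexity or martingales. It needs a non-negative scrapping cost and a weaker form of the bound on the holding cost, but no monotonicity or smoothness. We also give short proofs of their three-region description of an optimal dynamic policy and of their bounds on a best switching time. The bounds are proved under their monotonicity and sign assumptions, with ties suitably broken.

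\medskip
\noindent\textbf{Keywords and phrases:} end-of-life inventory, final order, switching time, single-unit analysis, Poisson tail bound
\end{abstract}

\section{Introduction and Literature Review}

\subsection{Motivation and Literature Review}

Service obligations often last for years after a product has left production. A manufacturer can meet them from a stock of spare parts for some time and then hand the remaining demand to an outside source. It is natural to expect that a later handover calls for a larger final order. This can fail, because a unit that is kept longer also costs more to hold. The question is when the added chance of using the unit outweighs the added holding cost.

\citet{pourakbar} study a final order combined with a switch to an alternative service policy. \citet{frenkA} optimize the order together with a deterministic switching time, and \citet{frenkB} let the switch be a stopping time. \citet{oea}, abbreviated below as OEA, allow repeated orders with a fixed cost. They state their structural results as propositions, which we cite by their numbers in the arXiv version. Proposition 3.4, the central result for their dynamic model, describes an optimal policy by three regions. Propositions 3.5 and 3.6 bound a best switching time. Proposition 3.7 gives conditions under which the order-up-to level does not decrease when the switch is postponed. This last result has the most involved proof, and we take it as the main theorem. We prove the other three as well.

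The only earlier proof of Proposition 3.7 that we know is in Appendix G of OEA. It takes from \citet{frenkA} the discrete convexity of the cost and formulas for its first and second differences in the inventory level. The second of these formulas contains the derivative and the jumps of the shortage cost. One lemma shows that the first difference at level zero decreases with the switching time. A longer lemma shows the same for the second differences, by differentiating a triple product, cancelling the derivative and jump terms, and estimating four integrals. These comparisons are then summed.

\subsection{Novelty of the Approach and Contributions}

We compare the first differences directly. While the switch is postponed, unit $n+1$ incurs holding cost if at most $n$ demands have arrived, and it is next in line to be used if exactly $n$ have arrived. For a Poisson variable with mean $\Lambda$, the second probability is at least $1-n/\Lambda$ times the first. A factor of exactly this form appears in the hypothesis of OEA, and the result follows. Our contributions are these.
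\begin{itemize}
\item We prove Proposition 3.7 of OEA in full, starting from the definition of the cost (Corollary \ref{cor:main}). Appendices \ref{app:unit} and \ref{app:main} contain the entire argument.
\item The same argument needs less (Theorem \ref{thm:main}). For a non-negative scrapping cost, a single inequality on the holding cost suffices, and the demand rate and unit costs need not be monotone or smooth.
\item The same marginal cost formula gives the bounds on a best switching time, under the monotonicity and sign assumptions of OEA (Proposition \ref{prop:bounds}). These bounds need a proviso about ties, which we supply.
\item We prove the three-region description without a case analysis and include the existence of optimal order quantities (Proposition \ref{prop:dp}). This part is standard dynamic programming, and the saving is small.
\end{itemize}

The ingredients are known. Pairing each unit with the demand that it serves is the single-unit method of \citet{axsater} and \citet{mt}. Our marginal cost formula differs by an integration by parts from the first-difference formula that OEA quote from \citet{frenkA}. The Poisson inequality is a classical left-tail bound; see \citet{glynn}. \citet{hu} compares the same two Poisson probabilities, unit by unit, in a continuous-review lost-sales model. Passing from monotone differences to monotone minimizers is the method of \citet{topkis}. What we add is the observation that the tail bound replaces the whole second-difference analysis. Each ingredient is proved where it is used.

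Section \ref{sec:model} sets up the model, Section \ref{sec:results} states the results, and Section \ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Problem Definition and Details}\label{sec:model}

Demand is a Poisson process $(N_u)_{u\in[0,T]}$ with integrable intensity $\lambda\ge0$ and mean $\Lambda(u):=\int_0^u\lambda(v)\,dv$. Let $\sigma_n$ be the time of the $n$th arrival, with $\sigma_0:=0$ and $\sigma_n:=\infty$ if $N_T<n$. For $n\in\ZZ_+:=\{0,1,\dots\}$, put
\[
p_n(u):=\PP\{N_u=n\}=e^{-\Lambda(u)}\frac{\Lambda(u)^n}{n!},\qquad
F_n(u):=\PP\{N_u\le n\}=\PP\{\sigma_{n+1}>u\}.
\]
The derivative of $z\mapsto\sum_{j\le n}e^{-z}z^j/j!$ is $-e^{-z}z^n/n!$. Hence $F_n$ is absolutely continuous with $F_n'=-\lambda p_n$ almost everywhere, so $\sigma_{n+1}$ has density $\lambda p_n$ on $[0,T]$.

\subsection{Representation of Expected Costs}

Ordering $m$ units costs $c(m):=K1_{\{m>0\}}+\bar c\,m$, and holding a unit costs $c_1$ per unit of time. Before the switch, a demand at time $u$ that finds no stock costs $c_2(u)$. At the switch, each remaining unit is scrapped at cost $c_4$. Afterwards, a demand at time $u$ costs $c_3(u)$. Costs are discounted at rate $\delta$. Throughout, $c_2$ and $c_3$ are Borel functions, $c_4\in\RR$, and
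\begin{equation}\label{eq:standing}
K,\bar c,c_1,\delta\ge0,\qquad \bar c+c_4>0,\qquad 0\le c_3\le c_2,\qquad \int_0^T\lambda(u)c_2(u)\,du<\infty .
\end{equation}
These conditions belong to the model of OEA; the last one says that the expected costs are finite. They imply that
\begin{equation}\label{eq:theta}
\bar c+\theta c_4=(1-\theta)\bar c+\theta(\bar c+c_4)>0\qquad\text{for all }\theta\in(0,1].
\end{equation}

With $x$ units at time zero, no further orders, and a deterministic switching time $\tau\in[0,T]$, the expected cost is
\begin{align}\label{eq:cost}
\cC(x,\tau):=\EE\bigg[&c_1\int_0^\tau e^{-\delta u}(x-N_u)^+du+\int_{\tau\wedge\sigma_x}^{\tau}e^{-\delta u}c_2(u)\,dN_u\notag\\
&+\int_\tau^Te^{-\delta u}c_3(u)\,dN_u+c_4e^{-\delta\tau}(x-N_\tau)^+\bigg],
\end{align}
where $\int_a^b$ means $\int_{(a,b]}$. The marginal cost of unit $n+1$ and the order-up-to level are
\begin{equation}\label{eq:S}
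D_n(\tau):=\bar c+\cC(n+1,\tau)-\cC(n,\tau),\qquad S(\tau):=\min\{n\in\ZZ_+:D_n(\tau)\ge0\}.
\end{equation}
This is the definition of $S(\tau)$ in Appendix G of OEA. Remark \ref{rem:min} relates it to cost minimization.

\begin{lem}\label{lem:unit}
For all $n\in\ZZ_+$ and $\tau\in[0,T]$,
\begin{equation}\label{eq:D}
D_n(\tau)=\bar c+\int_0^\tau e^{-\delta u}\big[c_1F_n(u)-\lambda(u)c_2(u)p_n(u)\big]du+c_4e^{-\delta\tau}F_n(\tau).
\end{equation}
Moreover, $S(\tau)$ is finite.
\end{lem}

Appendix \ref{app:unit} proves Lemma \ref{lem:unit}.

\subsection{Dynamic Programming Formulation}

This subsection is needed only for Proposition \ref{prop:dp}. Let $T$ be an integer, let $(\cF_u)$ be the filtration of $N$, and put $\xi_k:=N_{k+1}-N_k$. A policy consists of a stopping time $\tau$ with values in $\{0,\dots,T\}$ and order rules $\mu_k\colon\ZZ_+\to\ZZ_+$. The orders and inventory levels are $m_k:=\mu_k(X_k)$ and $X_{k+1}:=(X_k+m_k-\xi_k)^+$, with $X_0:=x$. Operating period $k$ with $y$ units costs
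\begin{align*}
C(k,y):=\EE\bigg[&c_1\int_k^{k+1}e^{-\delta(u-k)}(y-N_u+N_k)^+du\\
&+\int_k^{k+1}e^{-\delta(u-k)}c_2(u)1_{\{N_u-N_k>y\}}\,dN_u\bigg].
\end{align*}
Using the outside source from time $k$ onward costs $a_k:=\int_k^Te^{-\delta(u-k)}\lambda(u)c_3(u)\,du$. The problem that OEA call $D/\infty/F$ is
\begin{equation}\label{eq:V}
V^*(x):=\inf\EE\bigg[\sum_{k<\tau}e^{-\delta k}\big(c(m_k)+C(k,X_k+m_k)\big)+e^{-\delta\tau}(c_4X_\tau+a_\tau)\bigg],
\end{equation}
where the infimum is over all policies. Their reformulated value $\tV^*(x)$ is obtained by deleting $a_\tau$ and replacing $C$ with $\tC(k,y):=C(k,y)-a_k+e^{-\delta}a_{k+1}$. The associated recursion starts from $\tV(T,x):=c_4x$ and sets, for $k<T$,
\begin{align*}
\tG(k,y)&:=\tC(k,y)+e^{-\delta}\,\EE\big[\tV\big(k+1,(y-\xi_k)^+\big)\big],\\
\tJ_1(k,x)&:=\inf_{m\ge1}\big(c(m)+\tG(k,x+m)\big),\\
\tV(k,x)&:=\min\big\{c_4x,\ \tG(k,x),\ \tJ_1(k,x)\big\}.
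\end{align*}

\section{Structural Results}\label{sec:results}

Put $\tilde c_2:=c_2-c_3$ and $h:=c_1-\delta c_4$. Some statements below use the following assumptions of OEA. We omit their right-continuity and piecewise smoothness requirements, which we never need.

\smallskip
\noindent NON-INC: $c_3$ and $\tilde c_2$ are non-increasing.

\noindent POS: $c_4\ge0$ and $h\ge0$.

\subsection{Switching Time and Final Order Quantity}

\begin{thm}\label{thm:main}
Let $c_4\ge0$, $0\le s\le t\le T$ and $\Lambda(s)>0$. If
\begin{equation}\label{eq:hyp}
c_1\le\Big(1-\frac{S(s)-1}{\Lambda(u)}\Big)\lambda(u)c_2(u)\qquad\text{for all }u\in[s,t],
\end{equation}
then $S(s)\le S(t)$.
\end{thm}

\begin{cor}[Proposition 3.7 of OEA]\label{cor:main}
Suppose that NON-INC and POS hold and that $\lambda$ is non-increasing. Let $\tau_1,\tau_2,\epsilon\in[0,T]$, with $\tau_2+\epsilon\le T$, satisfy (i) $\tau_1<\tau_2$, (ii) $S(\tau_1)\ge S(\tau_2)$, (iii) $S(\tau_1)\le\Lambda(\tau_2)$, and
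\[
\text{(iv)}\quad c_1\le\frac{\Lambda(u)-S(\tau_1)}{\Lambda(u)}\,\lambda(u)c_3(u)\qquad\text{for all }u\in[\tau_2,\tau_2+\epsilon].
\]
Then $S(\tau_2)\le S(\tau_2+\epsilon)$.
\end{cor}

Appendix \ref{app:main} proves both statements. Two insights follow.
\begin{itemize}
\item The quantity that matters is the shortage cost $c_2$, which is what a unit in stock saves. The cost $c_3$ of the outside source does not appear in \eqref{eq:D}. In (iv) it serves only as a lower bound for $c_2$.
\item Condition \eqref{eq:hyp} cannot simply be dropped. If $\delta=0$, $c_1>0$ and demand ceases at time $s$, then \eqref{eq:D} gives $D_0(t)=D_0(s)+c_1e^{-\Lambda(s)}(t-s)$. On a long enough horizon, $S(t)$ therefore falls to zero, whatever the value of $S(s)$.
\end{itemize}

\subsection{Bounds on the Switching Time}

Fix $x\in\ZZ_+$ and put $g(u):=(c_2(u)+c_4)\,\PP\{N_u\le x-1\}$. Define
\begin{align*}
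\tau^{ub}&:=\inf\{u\in[0,T]:g(u)\le\tilde c_2(T)\},\\
\tau^{lb}&:=\sup\{u\in[0,T]:\lambda(u)\ge1,\ g(u)\ge xh+\tilde c_2(0)\},
\end{align*}
with $\inf\emptyset:=T$ and $\sup\emptyset:=0$. A best switching time is a minimizer of $\cC(x,\cdot)$ on $[0,T]$.

\begin{prop}[cf.\ Propositions 3.5 and 3.6 of OEA]\label{prop:bounds}
Suppose that NON-INC and POS hold.
\begin{enumerate}
\item The smallest best switching time is at most $\tau^{ub}$.
\item If $\lambda$ is non-increasing, then the largest best switching time is at least $\tau^{lb}$.
\end{enumerate}
If also $x\ge1$ and $h>0$, then each of these conclusions holds for every best switching time.
\end{prop}

Appendix \ref{app:bounds} proves Proposition \ref{prop:bounds}. OEA state the bounds for a best switching time without discussing ties, but some proviso is necessary. If $x=0$, $\lambda\equiv1$ and $c_2=c_3$, then every switching time is best, while $\tau^{ub}=0$ and $\tau^{lb}=T$.

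\subsection{Characterization of an Optimal Solution of $D/\infty/F$}

For $k<T$, the stopping, continuation and ordering sets are
\begin{align*}
R^S_k&:=\big\{x\in\ZZ_+:c_4x\le\min\{\tG(k,x),\tJ_1(k,x)\}\big\},\\
R^C_k&:=\big\{x\in\ZZ_+:\tV(k,x)=\tG(k,x)<c_4x\big\},\\
R^O_k&:=\big\{x\in\ZZ_+:\tJ_1(k,x)<\min\{c_4x,\tG(k,x)\}\big\}.
\end{align*}
Stopping is forced at time $T$, so we put $R^S_T:=\ZZ_+$ and $R^C_T:=R^O_T:=\emptyset$.

\begin{prop}[Proposition 3.1, Corollary 3.2 and Proposition 3.4 of OEA]\label{prop:dp}
Under \eqref{eq:standing}, the following hold.
\begin{enumerate}
\item For each $k$, the sets $R^S_k$, $R^C_k$ and $R^O_k$ are disjoint and cover $\ZZ_+$.
\item For all $k<T$ and $x\in\ZZ_+$, the infimum $\tJ_1(k,x)$ is attained at some $m^*_k(x)\ge1$.
\item The policy that stops on $R^S_k$, continues without ordering on $R^C_k$, and orders up to $x+m^*_k(x)$ at $x\in R^O_k$ is optimal for both problems. Moreover, $V^*(x)-a_0=\tV^*(x)=\tV(0,x)$.
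\end{enumerate}
\end{prop}

Appendix \ref{app:dp} proves Proposition \ref{prop:dp}.

\section{Conclusions and a Possible Extension}\label{sec:conclusion}

When $c_4\ge0$ and \eqref{eq:hyp} holds, the final order does not shrink for a simple reason. During the postponement, each unit that was already worth buying saves, in expectation, at least as much shortage cost as it incurs in holding cost. Its expected scrapping cost can only fall.

The argument also accommodates a scrapping revenue. Suppose that $c_2+c_4\ge0$ on $[s,t]$, with $c_4$ of either sign. Then Theorem \ref{thm:main} holds with $h$ and $c_2+c_4$ in place of $c_1$ and $c_2$ in \eqref{eq:hyp}. Indeed, inequality \eqref{eq:poisson} then makes the derivative \eqref{eq:Dprime} non-positive on $[s,t]$ for every $n<S(s)$, so that again $D_n(t)\le D_n(s)<0$.

\appendix

\section{Proof of Lemma \ref{lem:unit}}\label{app:unit}

Raise $x$ from $n$ to $n+1$. The stock $(x-N_u)^+$ grows by $1_{\{u<\sigma_{n+1}\}}$, and arrival $n+1$ is no longer charged $c_2$. So the random cost in \eqref{eq:cost} changes by $\phi(\sigma_{n+1})$, where
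\begin{equation}\label{eq:phi}
\phi(v):=c_1\int_0^\tau e^{-\delta u}1_{\{u<v\}}\,du-e^{-\delta v}c_2(v)1_{\{v\le\tau\}}+c_4e^{-\delta\tau}1_{\{v>\tau\}}.
\end{equation}
Since $\sigma_{n+1}$ has survival function $F_n$ and density $\lambda p_n$, taking expectations gives \eqref{eq:D}.

As $n\to\infty$, we have $F_n\to1$ and $p_n\to0$. Dominated convergence and \eqref{eq:theta} give $\lim_nD_n(\tau)\ge\bar c+e^{-\delta\tau}c_4>0$, so $S(\tau)$ is finite. \qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $0\le n<S(s)$, and work on $[s,t]$, where $\Lambda>0$. From $\Lambda p_{j-1}=jp_j$ we get $\Lambda(F_n-p_n)=\sum_{j=1}^njp_j\le nF_n$, that is,
\begin{equation}\label{eq:poisson}
p_n\ge(1-n/\Lambda)F_n.
\end{equation}
Since $n\le S(s)-1$, this and \eqref{eq:hyp} give $\lambda c_2p_n\ge(1-n/\Lambda)\lambda c_2F_n\ge c_1F_n$. So the integrand in \eqref{eq:D} is non-positive on $[s,t]$. The last term of \eqref{eq:D} is non-increasing in $\tau$, because $c_4\ge0$. Hence
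\[
D_n(t)\le D_n(s)<0\qquad\text{for every }n<S(s),
\]
which means that $S(t)\ge S(s)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
We may assume that $S(\tau_2)\ge1$. For $u\in[\tau_2,\tau_2+\epsilon]$, conditions (ii) and (iii) give $1\le S(\tau_2)\le S(\tau_1)\le\Lambda(u)$. Therefore
\[
0\le\frac{\Lambda(u)-S(\tau_1)}{\Lambda(u)}\le1-\frac{S(\tau_2)-1}{\Lambda(u)}.
\]
As $0\le c_3\le c_2$, condition (iv) implies \eqref{eq:hyp} with $s=\tau_2$ and $t=\tau_2+\epsilon$. POS gives $c_4\ge0$, so the theorem applies.
\end{proof}

\begin{rem}\label{rem:min}
Nothing changes if the level is instead defined as the smallest minimizer $\widehat S(\tau)$ of $x\mapsto\bar cx+\cC(x,\tau)$, which exists because $D_n(\tau)>0$ for large $n$. Under NON-INC and POS, each term of \eqref{eq:phi} is non-decreasing in $v$. Since $\sigma_{n+1}$ is non-decreasing in $n$, so is $D_n(\tau)$, and thus $\widehat S=S$. Without these assumptions the two levels may differ, but Theorem \ref{thm:main} also holds with $\widehat S$ in place of $S$. For each $y<\widehat S(s)$, its proof gives
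\[
\sum_{n=y}^{\widehat S(s)-1}D_n(t)\le\sum_{n=y}^{\widehat S(s)-1}D_n(s)<0,
\]
so $y$ is not a minimizer for the switching time $t$.
\end{rem}

\section{Proof of Proposition \ref{prop:bounds}}\label{app:bounds}

By \eqref{eq:D}, each $D_n$ is absolutely continuous, and almost everywhere
\begin{equation}\label{eq:Dprime}
D_n'(u)=e^{-\delta u}\big[hF_n(u)-\lambda(u)(c_2(u)+c_4)p_n(u)\big].
\end{equation}
By \eqref{eq:cost}, $\cC(0,\cdot)$ is absolutely continuous with derivative $e^{-\delta u}\lambda(u)\tilde c_2(u)$. Adding \eqref{eq:Dprime} over $n<x$ shows that $\cC(x,\cdot)$ is absolutely continuous with derivative $e^{-\delta u}r(u)$, where
\[
r:=\lambda(\tilde c_2-g)+h\sum_{n<x}F_n .
\]
In particular, the best switching times form a non-empty compact set. The function $g$ is non-increasing, being a product of non-negative non-increasing functions.

If $u>\tau^{ub}$, then $g(u)\le\tilde c_2(T)\le\tilde c_2(u)$, so $r(u)\ge h\sum_{n<x}F_n(u)\ge0$. Thus $\cC(x,\cdot)$ is non-decreasing on $[\tau^{ub},T]$, which proves the first claim.

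If $\lambda$ is non-increasing and $0<u<\tau^{lb}$, then $\lambda(u)\ge1$ and $\tilde c_2(u)-g(u)\le-xh\le0$. So $r(u)\le-h\sum_{n<x}(1-F_n(u))\le0$. Thus $\cC(x,\cdot)$ is non-increasing on $[0,\tau^{lb}]$, which proves the second claim.

Finally, $F_0(u)=e^{-\Lambda(u)}$ is always positive, and in the second case it is less than one because $\Lambda(u)\ge u>0$. Hence both monotonicity statements are strict when $x\ge1$ and $h>0$. \qed

\section{Proof of Proposition \ref{prop:dp}}\label{app:dp}

\noindent\textbf{1.} For $k<T$, the sets $R^S_k$, $R^C_k$ and $R^O_k$ consist of those $x$ for which the earliest minimal entry of the list $\big(c_4x,\tG(k,x),\tJ_1(k,x)\big)$ is the first, the second and the third, respectively. For $k=T$, the claim holds by definition.

\medskip
\noindent\textbf{2.} We use backward induction. Suppose that $\tV(k+1,x)\ge\theta c_4x-M$ for all $x$, where $\theta\in(0,1]$ and $M\ge0$; this is true when $k+1=T$. Since $\tC(k,y)\ge-a_k$ and $|(y-\xi_k)^+-y|\le\xi_k$, we have
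\[
c(m)+\tG(k,x+m)\ge(\bar c+\theta'c_4)m+\theta'c_4x-M'\qquad\text{for all }m\in\ZZ_+,
\]
where $\theta':=e^{-\delta}\theta$ and $M':=M+a_k+|c_4|\Lambda(T)$. The coefficient of $m$ is positive by \eqref{eq:theta}, so the infimum $\tJ_1(k,x)$ is attained. Also $\tV(k,x)\ge\min\{c_4,\theta'c_4\}x-M'$, which continues the induction.

\medskip
\noindent\textbf{3.} Under any policy, each $X_k$ takes finitely many values, so all expectations below are finite. Put $W_k:=e^{-\delta k}\tV(k,X_k)$. Since $\xi_k$ is independent of $\cF_k$, the recursion gives, for $k<T$,
\[
W_k-\EE[W_{k+1}\mid\cF_k]\le e^{-\delta k}\big(c(m_k)+\tC(k,X_k+m_k)\big).
\]
Multiply by the $\cF_k$-measurable variable $1_{\{\tau>k\}}$, take expectations, sum over $k$, and use $W_\tau\le e^{-\delta\tau}c_4X_\tau$. This shows that $\tV(0,x)$ is at most the reformulated cost of the policy. For the stated policy, each inequality used is an equality. That policy therefore attains $\tV^*(x)=\tV(0,x)$.

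Finally, for every policy and on every path, the original cost in \eqref{eq:V} exceeds the reformulated cost by
\[
\sum_{k<\tau}\big(e^{-\delta k}a_k-e^{-\delta(k+1)}a_{k+1}\big)+e^{-\delta\tau}a_\tau=a_0 .
\]
So the two problems have the same optimal policies, and $V^*=\tV^*+a_0$. \qed

\end{document}
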